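\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{A Short Proof of Intrinsic Dimension Consistency for the Latent Wasserstein GAN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent Wasserstein GAN (LWGAN) of Qiu, Gao and Wang estimates the dimension of a data manifold by adding a rank penalty to an adversarial auto-encoder loss. Their main theorem states that this estimate is consistent. Its proof combines an exact transport of the data to a normal distribution, a representation of the loss by Wasserstein distances, and a Donsker theorem. We give a short proof that needs none of the three. Ranks that are too small are excluded by the reconstruction error, ranks that are too large by the penalty, and the loss at the true rank is bounded by exchanging real and generated observations. The proof covers the whole original range of penalties and bounds the probability of error. It also removes one hypothesis, which turns out to be incompatible with the conclusion in dimensions above one. We make explicit the conventions on which the theorem depends, and show by examples that it is false without those on the encoder and the critic.
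\end{abstract}

\noindent\textit{Keywords}: auto-encoder, consistency, generative adversarial networks, intrinsic dimension, model selection, symmetrization

\section{Introduction}

A latent variable model produces synthetic data by passing a normal vector through a generator $G$. If the real data $X$ lie on a manifold of unknown dimension $r$, it is natural to ask whether the model can learn how many latent coordinates to use. The LWGAN of \citet{qgw}, hereafter QGW, is designed for this purpose. It joins the critic of the Wasserstein GAN \citep{wgan} to the reconstruction error of the Wasserstein auto-encoder \citep{wae}, and charges a price $\lambda_n$ for each latent coordinate. The main result of QGW, their Theorem~5, is that the selected number of coordinates $\hat r$ satisfies $\PP(\hat r=r)\to1$ whenever $\lambda_n\to0$ and $n^{1/2}\lambda_n\to\infty$. Two lines of earlier work bear on this statement.

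\paragraph{Generators and latent dimension.}
A generator with a one-dimensional input can approximate a high-dimensional distribution in Wasserstein distance \citep{bailey,yang}. Generation quality therefore says nothing about dimension unless the generator is restricted. \citet{tan} select the input dimension of a GAN under H\"older smoothness, and \citet{block} estimate intrinsic dimension from Wasserstein distances. Both study estimators different from LWGAN.

\paragraph{Encoders and topology.}
Exact reconstruction requires an injective encoder, and topology may rule this out \citep{batson}. The average reconstruction error can be small even when exact reconstruction is impossible \citep{kvalheim}. A positive lower bound thus needs a further ingredient, which here is the compactness of the parameter space.

\medskip
The only earlier argument for the consistency of LWGAN that we know is that of QGW. It builds a homeomorphism to a normal vector from conditional copulas (their Theorem~1), rewrites the loss through Wasserstein distances (their Theorem~2), and applies a Donsker theorem to all parameters at all ranks \citep[Theorem~19.5 and Example~19.7]{vdv}. It then uses invariance of domain to argue that no continuous generator of rank below $r$ reproduces the data distribution. This last step infers $h(W)=W$ from $h(W)\overset{d}{=}W$, which is not valid, and space-filling curves contradict its conclusion.

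Our proof rests on three facts about the minimized empirical loss $\hat V_n(s)$ at rank $s$. For $s>r$ it is nonnegative. For $s<r$ it stays away from zero, because every auto-encoder in the model fails on one of finitely many fixed sets of positive probability. For $s=r$ its mean is $O(n^{-1/2})$, because at an optimal pair the real and generated samples are exchangeable. We never need to show that $\hat V_n(s)$ converges at a wrong rank. The Borsuk--Ulam theorem takes the place of invariance of domain, and everything else is proved from elementary measure theory. Some topological input is unavoidable, since even the uniqueness of $r$ requires one.

The individual devices are known. The finite cover is in the manner of \citet{wald}, the nearly piecewise constant generator in Lemma~\ref{lem:zero} follows \citet{yang}, and the replacement step in Lemma~\ref{lem:true} is the contraction argument of \citet{meir} in the vector form of \citet{maurer}. Our contribution is to reduce the theorem to them.

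Section~\ref{sec:mismatch} describes the data and the topological obstruction, and Section~\ref{sec:model} defines the estimator. Section~\ref{sec:theory} states the theorem and compares its hypotheses with the original ones. Section~\ref{sec:examples}, which the proof does not use, shows why the original statement needs conventions. Section~\ref{sec:conclusion} concludes, and the proofs are in the appendix.

\section{The Obstruction to a Small Latent Dimension}\label{sec:mismatch}

Let $X$ take values in $\cX\subset\R^p$ and have distribution $P_X$. Its support $S$ is the set of points of $\cX$ whose neighborhoods all have positive probability. Norms are Euclidean.

\begin{assumption}\label{as:data}
There is a homeomorphism $\varphi:\cX\to\R^r$ with $r\ge1$, the support $S$ contains a nonempty open subset of $\cX$, and $\E\|X\|<\infty$.
\end{assumption}

The Borsuk--Ulam theorem \citep[Theorem~2.1.1]{matousek} states that, for $s<r$, a continuous map from the unit sphere of $\R^r$ to $\R^s$ takes the same value at two antipodal points. Since $\varphi(S)$ contains a ball, a continuous $Q:\cX\to\R^s$ must give the same code to two distinct points of $S$. Hence, for any map $G:\R^s\to\R^p$,
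\begin{equation}\label{eq:obstruction}
s<r\quad\Longrightarrow\quad G(Q(x))\ne x\ \text{ for some }x\in S.
\end{equation}
This observation is essentially Corollary~1 of QGW, although their consistency proof does not use that corollary.

\section{The Latent Wasserstein GAN}\label{sec:model}

\subsection{Optimal encoder-generator pairs}

Fix $d\ge r$ and let $Z_0\sim N(0,I_d)$ be independent of $X$. For $1\le s\le d$, let $A_s$ be the projection that sets the last $d-s$ coordinates to zero. The latent variable of rank $s$ is $A_sZ_0$, and its latent space is $\cZ_s=A_s\R^d\cong\R^s$. An encoder of rank $s$ is a continuous map $Q:\cX\to\cZ_s$, and a generator is a continuous map $G:\R^d\to\R^p$. With $\cF^\diamond$ the set of bounded 1-Lipschitz functions on $\R^p$, put
\begin{align*}
\mathfrak L_s(G,Q,f)&=\E\|X-G(Q(X))\|+\E f(G(Q(X)))-\E f(G(A_sZ_0)),\\
\mathfrak F_s(G,Q)&=\sup_{f\in\cF^\diamond}\mathfrak L_s(G,Q,f).
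\end{align*}
The class $\cF^\diamond$ is closed under negation and determines distributions. So $\mathfrak F_s$ is at least the reconstruction error, and
\begin{equation}\label{eq:exact}
\mathfrak F_s(G,Q)=0\quad\Longleftrightarrow\quad G(Q(X))=X\text{ a.s.\ \ and\ \ }G(A_sZ_0)\overset{d}{=}X.
\end{equation}

\begin{lem}\label{lem:zero}
Under Assumption~\ref{as:data}, the infimum of $\mathfrak F_s$ over all encoder-generator pairs is zero for every $s\ge1$, even if generators are required to take values in $\cX$.
\end{lem}

QGW construct an exact pair in order to identify this infimum at $s=r$. Their theorem already assumes that the infimum is attained, so an approximate pair is enough.

\subsection{The estimator}

The generator $G(\cdot;\theta_G)$, the encoder $Q(\cdot;\theta_Q)$ and the 1-Lipschitz critic $f(\cdot;\theta_f)$ are now neural networks, jointly continuous in input and parameter. The parameter $\theta=(\theta_G,\theta_Q,\theta_f)$ ranges over a subset $\Theta=\Theta_G\times\Theta_Q\times\bar\Theta_f$ of a Euclidean space, and $\cF$ denotes the class of critics. The networks may depend on the rank $s$, which we omit from their notation. The loss is
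\[
L(x,z;\theta)=\|x-G(Q(x))\|+f(G(Q(x)))-f(G(z)).
\]
Given independent copies $(X_i,Z_{0,i})$ of $(X,Z_0)$ and a deterministic $\lambda_n>0$, define
\[
\hat V_n(s)=\inf_{\theta_G,\theta_Q}\sup_{\theta_f}\frac1n\sum_{i=1}^nL(X_i,A_sZ_{0,i};\theta),
\qquad
\hat\varrho_n(s)=\hat V_n(s)+\lambda_ns.
\]
The estimate $\hat r$ is the smallest minimizer of $\hat\varrho_n$ on $\{1,\dots,d\}$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Lower bounds at the wrong ranks}

\begin{assumption}\label{as:net}
(a) $\Theta$ is compact. (b) At rank $r$, the function $L(x,z;\theta)$ is $m(x,z)$-Lipschitz in $\theta_f$, where $M^2=\E\,m(X,A_rZ_0)^2<\infty$. (c) At each rank, $\cF$ contains a constant or is closed under negation.
\end{assumption}

Part (c) is used only to ensure that the maximized critic term, which stands for a distance, is not negative. Thus at every rank
\begin{equation}\label{eq:lower}
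\hat V_n(s)\ \ge\ \inf_{\theta_G,\theta_Q}\frac1n\sum_{i=1}^n\|X_i-G(Q(X_i))\|\ \ge\ 0.
\end{equation}
Nothing more is needed for $s>r$. For $s<r$, compactness turns \eqref{eq:obstruction} into a gap.

\begin{lem}\label{lem:small}
Under Assumptions~\ref{as:data} and~\ref{as:net}, for each $s<r$ there is $c>0$ such that $\PP(\hat V_n(s)<c)=O(n^{-1})$.
\end{lem}

\subsection{An upper bound at the true rank}

\begin{assumption}\label{as:opt}
Some pair of networks $(G^*,Q^*)$ minimizes $\mathfrak F_r$ over all encoder-generator pairs of rank $r$.
\end{assumption}

\begin{lem}\label{lem:true}
Under Assumptions~\ref{as:data}--\ref{as:opt}, we have $\E\hat V_n(r)\le kRMn^{-1/2}$, where $k$ is the number of critic parameters and $R$ is the diameter of $\bar\Theta_f\subset\R^k$.
\end{lem}

\subsection{Intrinsic dimension consistency}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:opt} hold, and let $\lambda_n\to0$. Then
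\[
\PP(\hat r\ne r)\le\frac{kRM}{n^{1/2}\lambda_n}+O(n^{-1}).
\]
In particular, $\PP(\hat r=r)\to1$ if also $n^{1/2}\lambda_n\to\infty$.
\end{thm}

The last assertion is Theorem~5 of QGW. Our Assumptions~\ref{as:data} and~\ref{as:net} correspond to their Assumptions~1 and~2, and our Assumption~\ref{as:opt} is implied by their Assumption~3(a). We do not need their Assumption~3(b), a density for $\varphi(X)$, or any derivative bound in $(\theta_G,\theta_Q)$.

\begin{rem}\label{rem:conventions}
We have made four conventions explicit.
\begin{enumerate}
\item \emph{The encoder maps into the latent space of its rank.} QGW write $Q:\cX\to\cZ$ with $\cZ$ the support of $A_sZ_0$ in their Section~3.1, and enforce this in their Section~3.3. The formulas of their Section~3.2 do not display the restriction. Without it the theorem is false (Example~\ref{ex:encoder}).
\item \emph{The critic term is nonnegative.} QGW use the nonnegativity of the loss for $s>r$ without stating a condition for it. Some condition is necessary (Example~\ref{ex:critic}), and Assumption~\ref{as:net}(c) is our choice. It holds for each of their architectures as soon as the output layer is allowed to be zero.
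\item \emph{The data fill an open part of $\cX$ and have a mean.} QGW assume a continuous distribution supported on $\cX$, and in proving their Corollary~1 they take this to give a positive density on an open set. A finite mean is the usual setting for the 1-Wasserstein distance. Without it, the distance from $P_X$ to the output of any Lipschitz generator is infinite.
\item \emph{The gradient bound is a Lipschitz bound.} QGW assume a square-integrable bound on $\partial L/\partial\theta$ and convert it by the mean value theorem into a Lipschitz bound in all of $\theta$. This presupposes that the bound holds on segments between parameter values. We read it in the same way, and it then implies Assumption~\ref{as:net}(b).
\end{enumerate}
\end{rem}

\section{Examples and the Omitted Hypothesis}\label{sec:examples}

Let $V(s)=\inf_{\theta_G,\theta_Q}\sup_{f\in\cF}\mathfrak L_s(G,Q,f)$. Assumption~3(b) of QGW is the following condition.
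\begin{quote}
(B) For each $s<r$, some continuous pair $(G_s^*,Q_s^*)$ minimizes $\mathfrak F_s$, has an optimal critic that belongs to $\cF$, and satisfies $V(s)=\sup_{f\in\cF}\mathfrak L_s(G_s^*,Q_s^*,f)$.
\end{quote}
It is meant to give $V(s)>0$, but Lemma~\ref{lem:zero} shows that it does the opposite.

\begin{prop}\label{prop:B}
Let Assumption~\ref{as:data} hold with $r\ge2$. (i) If encoders of rank $s$ map into $\cZ_s$, then (B) fails. (ii) If they may map into all of $\R^d$, then (B) implies $V(s)=0$ for all $s<r$.
\end{prop}

In case (i), it is the removal of (B) that gives the theorem content for $r\ge2$. In case (ii), the estimate $\hat V_n(s)=V(s)+O_P(n^{-1/2})$ of QGW and \eqref{eq:lower} give $\PP(\hat r=1)\to1$. With unrestricted encoders, the original statement can therefore be correct only for $r=1$. Our proof covers that case too, since the restriction on encoders enters only in Lemma~\ref{lem:small}. The first example shows that case (ii) does occur.

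\begin{example}[Unrestricted encoders]\label{ex:encoder}
Let $X\sim N(0,I_2)$, so that $r=2$, and let $d=3$. Take the single generator $G(z)=(z_1,z_2)$, the single encoder $Q(x)=(x_1,x_2,0)$ at all ranks, and the critics $a\tanh x_1$ with $|a|\le1$. Then $L=a(\tanh x_1-\tanh z_1)$. Thus $\hat V_n(s)$ does not depend on $s$, and $\hat r=1$ for every sample.

Assumptions~1, 2 and~3(a) of QGW hold, the last because $\mathfrak F_2(G,Q)=0$. To verify (B), recall that Hilbert's curve $[0,1]\to[0,1]^2$ is continuous, carries length to area, and runs from $(0,0)$ to $(1,0)$ \citep{sagan}. For $j\ge0$ let $I_j=[1-2^{-j},1-2^{-j-1}]$, and run an affine copy of the curve through $I_j\times[0,1]$ during the time interval $I_j$. This gives a continuous measure-preserving map $(u,v):[0,1)\to[0,1)\times[0,1]$. Evaluating $u$ and $v$ at $\Phi(t)$, where $\Phi$ is the standard normal distribution function, set
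\[
\gamma(t)=\sqrt{-2\log(1-u)}\,(\cos2\pi v,\ \sin2\pi v).
\]
By the formula of \citet{box}, the continuous curve $\gamma$ carries $N(0,1)$ to $N(0,I_2)$. The pair
\[
G_1^*(z)=(1-z_3)\gamma(z_1)+z_3\,(z_1,z_2),\qquad Q_1^*(x)=(x_1,x_2,1)
\]
therefore has $\mathfrak L_1(G_1^*,Q_1^*,f)=0=V(1)$ for every $f\in\cF^\diamond$, and (B) holds.

If the encoder at rank $s$ is instead $A_sQ$, the same model satisfies Assumptions~\ref{as:data}--\ref{as:opt}, and Theorem~\ref{thm:main} shows that $\hat r$ is consistent.
\end{example}

\begin{example}[A negative critic term]\label{ex:critic}
Let $X\sim N(0,1)$ and $d=2$. Take the single generator $G(z)=z_1+z_2$, the single encoder $Q(x)=(x,0)$, and the single critic $f(x)=-\cos x$. Assumptions~1--3 of QGW hold with $r=1$, condition (B) being empty. By the law of large numbers, $\hat V_n(1)\to0$ and $\hat V_n(2)\to e^{-1}-e^{-1/2}<0$. Hence $\PP(\hat r=2)\to1$ whenever $\lambda_n\to0$.
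\end{example}

\section{Conclusion}\label{sec:conclusion}

LWGAN finds the intrinsic dimension through its reconstruction error and its penalty. The critic need not distinguish distributions at all: it is enough that its term is nonnegative, and of order $n^{-1/2}$ when the two samples have the same law. Like the original theorem, our result concerns exact optimization over fixed networks. Lemma~\ref{lem:zero} shows that the gap in Lemma~\ref{lem:small} cannot be uniform over all models, so an extension to networks that grow with $n$ would have to control how quickly this gap closes.

\appendix

\section{Proof of Theorems}

\subsection{Proof of Lemma~\ref{lem:zero}}

Fix $\varepsilon>0$ and a dense sequence of distinct points $x_1,x_2,\dots$ in $S$. Let $T(x)$ be the first nearest point to $x$ among $x_1,\dots,x_J$. For large $J$, dominated convergence gives $\E\|X-T(X)\|<\varepsilon$. Each of the $J$ values has positive probability. Let $\xi$ be the first coordinate of $Z_0$. Cutting $\R$ into $J$ intervals with these normal probabilities gives a step function $g_0$ with $g_0(\xi)\overset{d}{=}T(X)$.

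Replace each jump of $\varphi\circ g_0$ by linear interpolation over a short interval, and apply $\varphi^{-1}$. The resulting continuous curve $g:\R\to\cX$ stays in the fixed compact set $\varphi^{-1}(\mathrm{conv}\{\varphi(x_1),\dots,\varphi(x_J)\})$. If the intervals are short enough, then $\E\|g(\xi)-g_0(\xi)\|<\varepsilon$ and $g$ visits each of $x_1,\dots,x_J$. So $T=g\circ q_0$ for a simple Borel function $q_0$.

Continuous functions are dense in $L^1(P_X)$, so $q_0$ is a $P_X$-almost sure limit of continuous functions on $\R^p$. Since $g$ is bounded and continuous, one of them, $q$, satisfies $\E\|g(q(X))-T(X)\|<\varepsilon$. Set $G(z)=g(z_1)$ and $Q(x)=(q(x),0,\dots,0)$. The reconstruction error is less than $2\varepsilon$, and for each $f\in\cF^\diamond$,
\[
\E f(g(q(X)))-\E f(g(\xi))\le\E f(T(X))-\E f(g_0(\xi))+2\varepsilon=2\varepsilon.
\]
Hence $\mathfrak F_s(G,Q)\le4\varepsilon$. \qed

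\subsection{Proof of Lemma~\ref{lem:small}}

For $\vartheta=(\theta_G,\theta_Q)$, write $e(x,\vartheta)=\|x-G(Q(x))\|$. By \eqref{eq:obstruction}, each $\vartheta$ has a point $x\in S$ with $e(x,\vartheta)>0$. By continuity, $e$ is bounded away from zero on an open neighborhood $B\times U$ of $(x,\vartheta)$, and $P_X(B)>0$ because $x\in S$. Finitely many such sets $U_j$ cover the compact set $\Theta_G\times\Theta_Q$. Choose $b>0$ with $e\ge b$ on every $B_j\times U_j$. Then \eqref{eq:lower} gives
\[
\hat V_n(s)\ge b\min_j\frac1n\sum_{i=1}^n\mathbf 1\{X_i\in B_j\}.
\]
By Chebyshev's inequality, the right side is at least $c=\frac b2\min_jP_X(B_j)$ outside an event of probability $O(n^{-1})$. \qed

\subsection{Proof of Lemma~\ref{lem:true}}

Lemma~\ref{lem:zero} and Assumption~\ref{as:opt} give $\mathfrak F_r(G^*,Q^*)=0$. By \eqref{eq:exact}, the vectors $X_i$ and $Y_i=G^*(A_rZ_{0,i})$ are $2n$ independent draws from $P_X$, and the $i$-th loss at $(G^*,Q^*)$ is almost surely
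\[
D_i(t)=f(X_i;t)-f(Y_i;t),\qquad t\in\bar\Theta_f.
\]
This function is Lipschitz with constant $m_i=m(X_i,A_rZ_{0,i})$, and exchanging $X_i$ with $Y_i$ reverses its sign. For independent uniform signs $\delta_i$, therefore,
\begin{equation}\label{eq:signs}
n\,\E\hat V_n(r)\le\E\max_t\sum_iD_i(t)=\E\max_t\sum_i\delta_iD_i(t).
\end{equation}

Condition on the sample. Let $\eta_1,\dots,\eta_n$ be independent, independent of the signs, and uniform on $\{\pm ke_1,\dots,\pm ke_k\}$, where the $e_j$ are the unit coordinate vectors of $\R^k$. Then $\E|\langle\eta_i,v\rangle|=\sum_j|v_j|\ge\|v\|$. For any continuous function $a$ on $\bar\Theta_f$,
\begin{align*}
2\,\E_{\delta_i}\max_t\{a(t)+\delta_iD_i(t)\}
&=\max_{t,u}\{a(t)+a(u)+D_i(t)-D_i(u)\}\\
&\le\E_{\eta_i}\max_{t,u}\{a(t)+a(u)+m_i|\langle\eta_i,t-u\rangle|\}\\
&=2\,\E_{\eta_i}\max_t\{a(t)+m_i\langle\eta_i,t\rangle\}.
\end{align*}
In the last step, the symmetry between $t$ and $u$ removes the absolute value, and $-\eta_i\overset{d}{=}\eta_i$. Apply this for $i=1,\dots,n$ in turn, with $a$ the sum of the other terms. With $H=\sum_im_i\eta_i$, which has mean zero, and any fixed $t_0\in\bar\Theta_f$, we obtain
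\[
\E_\delta\max_t\sum_i\delta_iD_i(t)\le\E_\eta\max_t\langle H,t-t_0\rangle
\le R\,(\E_\eta\|H\|^2)^{1/2}=kR\Big(\sum_im_i^2\Big)^{1/2}.
\]
The right side has mean at most $kRMn^{1/2}$, and \eqref{eq:signs} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\hat V_n(r)<\lambda_n$, and that $\hat V_n(s)\ge r\lambda_n$ for all $s<r$. Since $\hat V_n(s)\ge0$ for $s>r$ by \eqref{eq:lower}, we then have
\[
\hat\varrho_n(r)<(r+1)\lambda_n\le\hat\varrho_n(s)\qquad\text{for all }s\ne r,
\]
so $\hat r=r$. The first condition fails with probability at most $kRM/(n^{1/2}\lambda_n)$, by Lemma~\ref{lem:true} and Markov's inequality for the nonnegative variable $\hat V_n(r)$. The second fails with probability $O(n^{-1})$, by Lemma~\ref{lem:small} and $\lambda_n\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:B}}

Assume (B) and fix $s<r$. Under either convention on encoders, Lemma~\ref{lem:zero} gives $\mathfrak F_s(G_s^*,Q_s^*)=0$. By \eqref{eq:exact}, $\mathfrak L_s(G_s^*,Q_s^*,f)=0$ for every critic $f$, so $V(s)=0$. This proves (ii). Moreover, $G_s^*(Q_s^*(x))=x$ for $P_X$-almost every $x$, and hence for every $x\in S$ by continuity. If $Q_s^*$ maps into $\cZ_s$, this contradicts \eqref{eq:obstruction}, which proves (i). \qed

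\end{document}
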